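# Value-of-Information Allocation Can Confound a Balanced Two-Arm Trial When a Prognostic Covariate Is Omitted

Claude

*Autonomous unpublished manuscript*

Alban, Chick and Zoumpoulis proved that their allocation policy fEVI learns the best treatment strategy when covariates are labeled correctly. We show that this guarantee does not survive the omission of a prognostic covariate, an error that random allocation tolerates. Our setting has two treatments, finitely many rational covariate values, and independent normal priors with the control as baseline. The arms become equal in size and the labeled covariates become balanced. Nevertheless, an arbitrarily diffuse prior can bias the estimated treatment effect permanently. With the severity score and prior of their sepsis example, fEVI gives the new treatment to a limiting fraction 257/448 of medium-severity patients and 191/448 of the others. For an open set of true coefficients it then selects the wrong treatment with probability one. When the working model misses one degree of freedom involving every patient type, bias occurs at every level of randomization short of complete, for all but at most one baseline type. For general supports that do not split into strata, every nonaffine prognostic effect causes bias for some centering of the covariates. This last result holds for almost every covariate distribution and all but a discrete set of partial randomization levels.

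*Key words:* adaptive clinical trial design, expected value of information, prognostic covariates, misspecification, covariate-adaptive randomization

---

Alban et al. (2022), henceforth ACZ, ask a trial manager to label each covariate as predictive, prognostic or idle. Their fEVI policy assigns each patient the treatment with the largest one-step expected value of information. Their Theorem 3 states that fEVI and its randomized versions are asymptotically optimal. The labeling is assumed to be correct.

We ask how far that assumption can be relaxed. Missing a predictive covariate rules out some personalization under any policy. Missing a prognostic covariate appears harmless: such a covariate has no bearing on which treatment is best, and random allocation averages it out. One might therefore expect asymptotic optimality whenever the treatment terms are specified correctly.

This expectation fails even with two treatments and no predictive covariates. The mechanism has three steps.

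1. The policy repeatedly brings the arms into exact balance on the labeled covariates.
2. At exact balance the prior decides the next allocation, however little information it carries.
3. A positive fraction of patients arrive at such moments. Later allocations undo the imbalance in the labeled covariates, but they need not undo it in an omitted covariate.

Our contributions are as follows.

- **General counterexamples.** Theorem 1 covers models that miss one degree of freedom involving all patient types. Theorem 2 allows any number of missing degrees of freedom, under connectivity and genericity conditions.
- **Exact magnitudes.** Theorem 3 computes the bias in a two-treatment version of ACZ's sepsis example. Proposition 4 shows that a rare patient type can be almost entirely excluded from one arm.
- **A remedy.** A prior that treats the two arms symmetrically, together with any positive amount of randomization, restores consistency in our setting (Proposition 3).

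These results do not contradict ACZ's theorem. We do not treat continuous covariates or more than two treatments.

## 1. Related Literature and Contributions

*Value of information.* ACZ extend the knowledge gradient of Frazier et al. (2009) to randomly arriving covariates and delayed outcomes. Their Section 7.3 simulates labelings that miss a predictive effect or add superfluous terms. We study the omission of a prognostic term. Section and theorem numbers refer to their July 2022 working paper.

*Covariate balancing.* In our setting fEVI is a Bayesian version of the sequential optimal-design rule of Atkinson (1982). Related rules include those of Pocock and Simon (1975) and Bhat et al. (2020). Concern about unmodeled covariates goes back to the accidental bias of Efron (1971). Designs that treat the arms symmetrically give such a covariate zero mean imbalance, so the analysis centers on variance (Ma et al. 2024, Cytrynbaum 2026, Zhao and Hu 2026).

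*Unequal allocation.* Proschan et al. (2011) and Kuznetsova and Tymofyeyev (2012) identified difficulties for minimization when the target ratio is not 1:1. The closest work is Liu et al. (2025). They show that balancing continuous covariates at an unequal ratio can systematically unbalance other covariates, which they call the shift problem.

*Summary.* To our knowledge, a persistent shift has not been established for a design with limiting ratio 1:1, discrete covariates, and an asymmetry carried only by an arbitrarily weak prior. Our proofs use standard Poisson-equation and drift arguments (Meyn and Tweedie 2009) and monotone coupling. One step adapts the reflection coupling with an additive Lyapunov function of Eberle et al. (2019).

## 2. Mathematical Model of a Trial with an Omitted Covariate

### 2.1. Patients and outcomes

The covariates labeled prognostic form a vector $X_t$. These vectors are i.i.d. and take distinct values $x_1,\dots,x_K\in\mathbb Q^m$, $m\ge1$, with positive probabilities $p_1,\dots,p_K$. We call $a$ the *type* of a patient with $X_t=x_a$. Write $z(x)=(1,x)$ and $z_a=z(x_a)$. We assume that the $z_a$ span $\mathbb R^d$, where $d=m+1$.

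Patient $t$ receives treatment $W_t\in\{1,2\}$. Put $s_t=-1$ for treatment 1, the control, and $s_t=+1$ for treatment 2. The true outcome is

$$Y_t=g(X_t)+\mu^*\mathbf 1\{W_t=2\}+e_t. \tag{1}$$

Given the past, $X_t$ and $W_t$, the noise $e_t$ has mean zero and bounded variance. Outcomes are observed after any fixed delay. The same treatment is best for every patient, and the sign of $\mu^*$ identifies it.

A prognostic covariate that is labeled idle enters $g$ through its conditional mean given $X_t$, and the rest of its effect enters $e_t$. Hence $g$ need not be affine. Omitted squares and products of labeled covariates are examples.

### 2.2. Labeling and prior

The manager measures covariates from an *origin* $o\in\mathbb R^m$. Her working model has normal noise of variance $\sigma^2$ and mean

$$r_\mu(x,w)=\mu_{0,0}+\sum_{l=1}^m(x_l-o_l)\mu_{0,l}+\mathbf 1\{w=2\}\mu_{2,0}. \tag{2}$$

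The coefficients have independent normal priors with arbitrary means and positive variances. Let

$$\kappa=\sigma^2/\operatorname{Var}(\mu_{0,0}),$$

so that the prior on the intercept is worth $\kappa$ patients. Let $\hat\mu_t$ be the posterior mean of the treatment effect given the first $t$ patients' outcomes. A trial of size $t$ implements treatment 2 if $\hat\mu_t>0$ and treatment 1 if $\hat\mu_t<0$.

### 2.3. Policies and limiting bias

The policy fEVI-rand$(\epsilon)$ tosses a fair coin with probability $\epsilon$. Otherwise it maximizes the fEVI index, breaking ties fairly. The case $\epsilon=0$ is fEVI, and $\epsilon=1$ is random allocation.

**Definition 1.** A policy has *diffuse-prior bias* $B$ if for every $\delta>0$ there is a $\kappa_0>0$ such that

$$\limsup_{t\to\infty}|\hat\mu_t-\mu^*-B|\le\delta\quad\text{a.s.}$$

for all $\kappa\in(0,\kappa_0)$, all $\mu^*$, and all values of the other prior parameters. The policy is *confounded* if $B\ne0$.

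Suppose a policy is confounded and $\mu^*$ lies strictly between $0$ and $-B$. Then, for every sufficiently small $\kappa$, it almost surely implements the wrong treatment at all large sample sizes.

## 3. The Allocation Rule

Rewrite (2) as $\beta^\top z(x)+\tau s$, where $\tau=\mu_{2,0}/2$ and $\mu_{0,0}=\beta^\top z(o)-\tau$. Let $A_0$ be $\sigma^2$ times the $\beta$-block of the prior precision matrix, and define

$$A_t=A_0+\sum_{i\le t}z(X_i)z(X_i)^\top,\qquad S_t=\sum_{i\le t}s_iz(X_i),\qquad \Lambda_t=S_t-\kappa z(o).$$

The vector $S_t$ records the imbalance between the arms. The prior adds a fraction $\kappa$ of a control patient whose covariates equal $o$.

**Proposition 1.** *For every fixed delay, fEVI chooses*

$$s_{t+1}=-\operatorname{sgn}\big(z(X_{t+1})^\top A_t^{-1}\Lambda_t\big), \tag{3}$$

*with a fair toss if the argument is zero. So does ACZ's Monte Carlo policy fEVI-MC, for every simulation budget.*

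All our results therefore apply to the Monte Carlo versions as well.

**Proposition 2.** *For $\epsilon\in[0,1)$ there is a constant $C$, independent of the prior, such that almost surely*

$$\limsup_t\frac1t\sum_{i<t}|\Lambda_i|^2\le C\qquad\text{and}\qquad S_t=O(t^{1/3}).$$

*For every $\epsilon\in[0,1]$, almost surely*

$$\hat\mu_t=\mu^*+\frac2t\sum_{i\le t}s_ig(X_i)+o(1). \tag{4}$$

Thus the allocation ratio tends to 1:1 and the labeled covariates are balanced. If $g$ is affine, the sum in (4) is a linear function of $S_t$, so $\hat\mu_t\to\mu^*$. Under random allocation, $\hat\mu_t\to\mu^*$ for every $g$. Appendix EC.1 proves both propositions.

## 4. Theoretical Limits of Asymptotic Optimality

Proofs for this section are in Appendix EC.3. We begin with the smallest possible omission. If $K=m+2$, one more covariate would saturate the prognostic model, and there is a relation

$$\sum_a\lambda_az_a=0 \tag{5}$$

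that is unique up to scale. Take the $\lambda_a$ to be integers with no common factor. Then $g$ is affine exactly when $\sum_a\lambda_ag(x_a)=0$. Examples are a three-level score entered linearly, and two binary covariates entered without their product.

**Theorem 1.** *Suppose $K=m+2$ and every $\lambda_a$ is nonzero. Fix any $p$ and any $\epsilon\in[0,1)$. There are numbers $v_1,\dots,v_K$, independent of $g$, such that*

$$v_r+v_{r'}<0\quad\text{whenever }r\ne r',$$

*and such that fEVI-rand$(\epsilon)$ with origin $o=x_r$ has diffuse-prior bias*

$$B=2v_r\operatorname{sgn}(\lambda_r)\sum_a\lambda_ag(x_a).$$

*Hence, for all but at most one baseline type $r$, the policy is confounded by every nonaffine $g$.*

For larger omissions we need a different argument. Call the support *connected* if the types cannot be divided into two nonempty groups whose vectors $z_a$ span subspaces meeting only at zero. This excludes models that fit a separate prognostic regression in each of several strata. A single score with at least three levels is connected. So is a full grid of two or more additively coded factors.

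**Theorem 2.** *Suppose the support is connected. For Lebesgue-almost every $p$ and every nonaffine $g$, there is a set $\mathcal E\subset(0,1)$, with no accumulation point except possibly 0, that has the following property. For each $\epsilon\in(0,1)\setminus\mathcal E$, fEVI-rand$(\epsilon)$ is confounded for a nonempty open set of origins.*

Within this scope, Proposition 2 and Theorem 2 give an exact boundary. Consistency holds for all origins and all priors of Section 2.2 if and only if $g$ is affine, that is, if and only if the working mean model is correct.

A change of labeling removes the problem.

**Proposition 3.** *Add a term $\mathbf 1\{w=1\}\mu_{1,0}$ to (2), with an independent normal prior of the same variance as that of $\mu_{2,0}$. Let $\hat\mu_t$ be the posterior mean of $\mu_{2,0}-\mu_{1,0}$. Under fEVI-rand$(\epsilon)$ with $\epsilon\in(0,1)$, we have $\hat\mu_t\to\mu^*$ almost surely, for every $p$, $g$, $o$ and $\kappa$.*

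## 5. Size of the Effect in Two Examples

### 5.1. Sepsis severity

ACZ use a prognostic severity score with values $0,\frac12,1$ and probabilities $\frac14,\frac12,\frac14$. Restricting their example to its baseline endotype and to treatments 1 and 4 gives model (2) with $o=0$. Their prior has $\kappa=1/16$. We let the true effect of severity be

$$g(x)=\alpha_0+\alpha_1x+\gamma\mathbf 1\{x=\tfrac12\},$$

where the last term is omitted from the working model.

**Theorem 3.** *In this example, let $0<\kappa<1/3$. Under fEVI, almost surely, the fraction of medium-severity patients given treatment 2 tends to $257/448$. The fraction at each other level tends to $191/448$, and*

$$\hat\mu_t\to\mu^*+\frac{33}{224}\gamma.$$

*Under fEVI-rand$(\epsilon)$ with any $\epsilon\in(0,1)$, the limit is $\mu^*+c_\epsilon\gamma$ for some $c_\epsilon>0$.*

For instance, take $\gamma=1$ and $\mu^*=-0.1$. The new treatment is harmful, yet under fEVI its estimated effect converges to about $+0.047$.

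ACZ's random instances draw active coefficients with mean zero and variance four. Draw $\mu^*$ and $\gamma$ independently in that way, and put $c=33/224$. Dominated convergence and the usual bivariate normal formulas give limits for the expected opportunity cost and the probability of incorrect selection:

$$\mathrm{EOC}\to\sqrt{2/\pi}\,\big(1-(1+c^2)^{-1/2}\big)\approx0.0085,\qquad \mathrm{PICS}\to\frac{\arctan c}{\pi}\approx0.047.$$

Both limits are zero under random allocation.

### 5.2. A rare baseline type

Take $k\ge2$ binary factors, so that $K=2^k$. Label all products of fewer than $k$ factors as prognostic. Place the origin at a type $r$ with rational probability $q$, and let the other types be equally likely.

**Proposition 4.** *Under fEVI with $\kappa$ sufficiently small, depending on $q$, the fraction of type-$r$ patients given treatment 2 converges almost surely to a constant. This constant tends to $2^{1-K}$ as $q\to0$.*

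The limit is $1/8$ for two factors and $1/128$ for three. Appendix EC.4 proves both results of this section.

## 6. Discussion

The prior's direct contribution to the posterior mean vanishes as the trial grows. Its contribution through the allocations need not vanish, because fEVI keeps the imbalance small enough for the prior to remain decisive. A flatter prior does not help, and in Theorems 1 and 3 neither does any partial randomization.

The argument for (4) also supports one of ACZ's numerical findings. Suppose $g$ is affine and the treatment effect is an affine function $\mu^*(x)$, so that predictive covariates have been labeled merely prognostic. Then (4) holds with $\mathbb E\mu^*(X)$ in place of $\mu^*$ and the affine function $g+\mu^*(\cdot)/2$ in place of $g$. With two treatments, fEVI therefore finds the best unpersonalized treatment for the trial population.

Theorem 2 gives no lower bound on the size of the bias and does not cover $\epsilon=0$. We do not know whether its exceptional set can be nonempty, or whether a symmetric prior suffices with three or more treatments.

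---

# E-Companion

Put $\eta=1-\epsilon$, $g_a=g(x_a)$ and $M=\sum_ap_az_az_a^\top$. Define $\langle y,y'\rangle=y^\top M^{-1}y'$, with norm $\|\cdot\|$. Since the $z_a$ span $\mathbb R^d$,

$$c_0:=\min_{\|y\|=1}\sum_ap_a|\langle z_a,y\rangle|>0.$$

The group $\mathbb L$ generated by the $z_a$ is a lattice, because they are rational. Constants $C$ may change from line to line.

We use the strong law for square-integrable martingales in the following form. If the predictable quadratic variation is $V_t$, the martingale is almost surely $O(1+V_t^\alpha)$ for every $\alpha>1/2$.

## EC.1. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** In the prior quadratic form, scaled by $\sigma^2$, the only term that couples $\beta$ and $\tau$ is $\kappa(\beta^\top z(o)-\tau)^2$. After $t$ outcomes, the scaled precision matrix is therefore

$$\begin{pmatrix}A_t&\Lambda_t\\ \Lambda_t^\top&j_0+t\end{pmatrix}$$

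for a constant $j_0$. The posterior variance of $\tau$ is $\sigma^2/I_t$, where $I_t=j_0+t-\Lambda_t^\top A_t^{-1}\Lambda_t$.

The terminal reward is $|\hat\tau|$ plus a term linear in $\hat\beta$. The expectation of the linear term does not depend on the allocation. Given the current information, the value of $\hat\tau$ after $t+1$ outcomes is normal, with a fixed mean and a variance that increases with $I_{t+1}$. Its expected absolute value is strictly increasing in that variance. Thus fEVI maximizes $I_{t+1}$.

The same comparison holds conditionally on each simulated pipeline outcome and post-trial patient. Because fEVI-MC uses common random numbers across treatments, it also maximizes $I_{t+1}$.

Let $z=z(X_{t+1})$. The part of $I_{t+1}$ that depends on the sign $s$ is

$$-2s\,z^\top A_{t+1}^{-1}\Lambda_t=-\frac{2s\,z^\top A_t^{-1}\Lambda_t}{1+z^\top A_t^{-1}z}.$$

Maximizing it gives (3). ∎

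**Proof of Proposition 2.** Let $\eta>0$. Let $\delta_t$ be the operator norm of $tA_t^{-1}-M^{-1}$, which tends to zero almost surely. The sign in (3) satisfies

$$s\langle z,\Lambda_t\rangle\le-|\langle z,\Lambda_t\rangle|+C\delta_t\|\Lambda_t\|.$$

Taylor's formula gives

$$\|\Lambda+sz\|^3\le\|\Lambda\|^3+3\|\Lambda\|s\langle z,\Lambda\rangle+C(1+\|\Lambda\|).$$

Hence, for all large $t$,

$$\mathbb E\big[\|\Lambda_{t+1}\|^3-\|\Lambda_t\|^3\mid\text{past}\big]\le C-\eta c_0\|\Lambda_t\|^2, \tag{EC.1}$$

where $C$ does not depend on the prior.

Put $J_t=\sum_{i<t}(1+\|\Lambda_i\|^2)$. The steps are bounded, so reaching a large height $H$ takes at least a constant times $H$ steps above $H/2$. Consequently $\max_{i\le t}\|\Lambda_i\|^3=O(J_t)$.

The martingale part of $\|\Lambda_t\|^3$ has increments $O(1+\|\Lambda_i\|^2)$. Its quadratic variation is thus $O(J_t^{5/3})$, and it is $o(J_t)$ almost surely. Summing (EC.1) yields

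$$0\le O(1)+Ct-\eta c_0J_t+o(J_t).$$

This proves the time-average bound, and then $S_t=O(t^{1/3})$.

For every $\epsilon\in[0,1]$ we now have $\Lambda_t=o(t)$; for $\epsilon=1$ this is the ordinary strong law. So $I_t=t+o(t)$. The normal equations give

$$I_t\hat\tau_t=\sum_{i\le t}s_iY_i+O(1)-\Lambda_t^\top A_t^{-1}\Big(\sum_{i\le t}z(X_i)Y_i+O(1)\Big)=\sum_{i\le t}s_iY_i+o(t).$$

Substitute (1). The sums $\sum s_i$ and $\sum s_ie_i$ are $o(t)$, and $\hat\mu_t=2\hat\tau_t$. This proves (4). ∎

Neither proof depends on the particular value of $\Lambda_0$.

## EC.2. A Limiting Markov Chain

Fix $\eta\in(0,1]$ and a *tie rule* $\omega\in[-1,1]^K$. Define a chain on $\mathbb L$ as follows. At state $S$, draw a type $a$ from $p$ and move to $S+sz_a$. With probability $\epsilon$, the sign $s$ is fair. Otherwise the step is *greedy*: $s=-\operatorname{sgn}\langle z_a,S\rangle$ if this score is nonzero, and $s$ has mean $\omega_a$ if the score is zero.

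Throughout this section we assume that 0 can be reached from every state. This is automatic when $\epsilon>0$. Appendix EC.3.1 verifies it for the cases with $\epsilon=0$ that we use.

The chain satisfies

$$\mathbb E_S\|S_1\|^2-\|S\|^2\le d-2\eta c_0\|S\|. \tag{EC.2}$$

So it has bounded jumps, and its norm has uniformly negative drift outside a finite set. Let $\zeta=\min\{t\ge1:S_t=0\}$. The Foster–Lyapunov criteria (Meyn and Tweedie 2009, Chapters 11 and 15) give three facts:

- There is a unique stationary law $\pi_\omega$, and $\pi_\omega(0)>0$.
- $\mathbb E_S\zeta\le C(1+\|S\|)$.
- From each starting state, $\zeta$ has a finite exponential moment.

Let $b_\omega$ be the stationary mean of $s\,g(X)$, and set

$$\psi(S)=\mathbb E_S\sum_{t=1}^{\zeta}\big(s_tg(X_t)-b_\omega\big).$$

Then $|\psi(S)|\le C(1+\|S\|)$, and $\psi(0)=0$ by the renewal-reward theorem. Conditioning on the first step gives

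$$\psi(S)=\mathbb E_S\big[s_1g(X_1)-b_\omega+\psi(S_1)\big]. \tag{EC.3}$$

Inequality (EC.1) holds for this chain at every step, so the time averages of $\mathbb E_S\|S_t\|^2$ are bounded. Hence $\pi_\omega$ has a finite second moment, and the Cesàro means of $\mathbb E_S\psi(S_t)$ tend to $\pi_\omega(\psi)$. Iterating (EC.3) shows that any two copies of the chain, started at $S$ and $S'$ and fed the same types, satisfy

$$\psi(S)-\psi(S')=\operatorname*{C\text{-}lim}_{T\to\infty}\ \mathbb E\sum_{t=1}^T(s_t-s_t')g(X_t), \tag{EC.4}$$

where C-lim denotes the Cesàro limit.

The first lemma transfers conclusions from the chain to the trial.

**Lemma EC.1.** *Suppose $\omega_a=\operatorname{sgn}\langle z_a,z(o)\rangle$ is nonzero for every $a$. Then fEVI-rand$(\epsilon)$ has diffuse-prior bias $2b_\omega$. If every nonzero score $\langle z_a,S\rangle$ with $S\in\mathbb L$ exceeds $\kappa\max_a|\langle z_a,z(o)\rangle|$ in absolute value, then $t^{-1}\sum_{i\le t}s_ig(X_i)\to b_\omega$ almost surely.*

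*Proof.* Fix $R\ge1$. Only finitely many lattice points have $\|S\|\le R$. For small $\kappa$, each number $\langle z_a,S-\kappa z(o)\rangle$ at these points is nonzero, and its sign is opposite to the chain's greedy sign. Since $tA_t^{-1}\to M^{-1}$, rule (3) eventually agrees with the chain whenever $\|S_t\|\le R$.

Along the actual trial, consider

$$\xi_t=s_{t+1}g(X_{t+1})-b_\omega+\psi(S_{t+1})-\psi(S_t).$$

We have $|\xi_t|\le C(1+\|S_t\|)$. By (EC.3), its conditional mean vanishes for large $t$ when $\|S_t\|\le R$. By Proposition 2, the martingale part of $\sum\xi_i$ is $o(t)$, and so is $\psi(S_t)$. Therefore

$$\limsup_t\Big|\frac1t\sum_{i\le t}s_ig(X_i)-b_\omega\Big|\le C\limsup_t\frac1t\sum_{i<t}\|S_i\|\mathbf 1\{\|S_i\|>R\}\le\frac CR.$$

The constant is uniform over $\kappa\le1$ and the other prior parameters. Together with (4), this proves the first claim. Under the additional hypothesis, the same $\kappa$ works for every $R$. ∎

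The second lemma measures the effect of changing the tie rule.

**Lemma EC.2.** *Let $\psi$ correspond to $\omega$, and put $D_a(S)=g_a+\frac12[\psi(S+z_a)-\psi(S-z_a)]$. For any tie rule $\omega'$,*

$$b_{\omega'}-b_\omega=\eta\sum_{S}\pi_{\omega'}(S)\sum_{a:\langle z_a,S\rangle=0}p_a(\omega'_a-\omega_a)D_a(S). \tag{EC.5}$$

*Proof.* For $s=\pm1$, the quantity $sg_a+\psi(S+sz_a)$ equals $sD_a(S)$ plus a term free of $s$. Taking the expectation in (EC.3) under $\omega'$ instead of $\omega$ therefore adds $\eta$ times the inner sum in (EC.5). Integrate against $\pi_{\omega'}$. The two terms in $\psi$ cancel by stationarity. ∎

## EC.3. Proofs of Results in Section 4

### EC.3.1. Proof of Theorem 1

*Coordinates.* Let $Q=\sum_a\lambda_a^2/p_a$. The matrix with entries $\sqrt{p_ap_b}\langle z_a,z_b\rangle$ is the orthogonal projection whose kernel is spanned by $(\lambda_a/\sqrt{p_a})_a$. Thus

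$$\langle z_a,z_b\rangle=\frac{\mathbf 1\{a=b\}}{p_a}-\frac{\lambda_a\lambda_b}{p_ap_bQ}. \tag{EC.6}$$

Put $\ell_a=|\lambda_a|$. Represent a state as $S=\sum_a\operatorname{sgn}(\lambda_a)N_az_a$ with $N\in\mathbb Z^K$. A type-$a$ step changes $N_a$ by $\pm1$, and $S=0$ exactly when $N\in\mathbb Z\ell$. Define

$$\bar N=\sum_a\frac{\ell_a^2}{p_aQ}\cdot\frac{N_a}{\ell_a},$$

a weighted average of the ratios $N_a/\ell_a$ with positive weights.

By (EC.6), a greedy step raises $N_a$ if $N_a/\ell_a<\bar N$ and lowers it if $N_a/\ell_a>\bar N$. At equality it changes $N_a$ by $u_a=\operatorname{sgn}(\lambda_a)\omega_a$. We consider tie rules $u\in\{-1,1\}^K$.

*Reaching zero.* Choose an integer $L$ with $N\le L\ell$. If $N\notin\mathbb Z\ell$, its ratios are not all equal, because the $\ell_a$ have no common factor. A type with the smallest ratio then lies strictly below $\bar N\le L$. Its greedy step raises its coordinate and preserves $N\le L\ell$. Finitely many such steps reach $\mathbb Z\ell$, and none of them involves a tie. So Appendix EC.2 applies even when $\epsilon=0$.

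*One number determines the bias.* In stationarity the mean increment of $S$ is zero. By (5), the vector $(\mathbb E[s\mathbf 1\{X=x_a\}])_a$ therefore equals $v(u)\lambda$ for a scalar $v(u)$. Hence

$$b_\omega=v(u)\sum_a\lambda_ag_a.$$

Reversing all signs shows that $v(-u)=-v(u)$.

To study $v$, take $g_a=\lambda_a/(p_aQ)$. Then $b_\omega=v(u)$, and $s\,g(X)$ is the increment of $\bar N$. Let $\mathbf e_a$ be the $a$th unit vector. By (EC.4),

$$2\operatorname{sgn}(\lambda_a)D_a(S)=\operatorname*{C\text{-}lim}_{T\to\infty}\mathbb E\big[\bar N_T^+-\bar N_T^-\big], \tag{EC.7}$$

where the two copies start at $N^\pm=N\pm\mathbf e_a$.

*Monotonicity.* Give the two copies the same types and the same coin tosses. We claim that $N^+-N^-$ always has nonnegative even coordinates. Suppose type $b$ arrives.

- If $N_b^+-N_b^-\ge2$, one step cannot reverse the order.
- If $N_b^+=N_b^-$, then $\bar N^+\ge\bar N^-$ implies that the upper copy's step is at least the lower copy's.

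The claim follows, so (EC.7) is nonnegative.

*Strictness at zero.* Start from $N^\pm=\pm\mathbf e_a$. The path constructed above, with $L=1$, takes $N^+$ to $\ell$ without ties. The same arrivals take $N^-$ along the mirror path to $-\ell$. This event has positive probability. Afterwards the copies occupy the same state in $\mathbb L$, so $\bar N^+-\bar N^-=2$ forever. Thus (EC.7) is strictly positive at $S=0$.

Every type ties at zero, and zero has positive stationary probability. Lemma EC.2 now gives

$$v(u)<v(u')\quad\text{whenever }u\le u'\text{ and }u\ne u'. \tag{EC.8}$$

*Conclusion.* Let $u^r$ equal $+1$ in coordinate $r$ and $-1$ elsewhere, and set $v_r=v(u^r)$. By (EC.6), the origin $x_r$ induces the tie rule $u=\operatorname{sgn}(\lambda_r)u^r$. Lemma EC.1 gives the stated bias.

For $r\ne r'$ we have $u^r\le-u^{r'}$. These vectors differ because $K\ge3$. By (EC.8), $v_r<-v_{r'}$. ∎

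### EC.3.2. Proof of Theorem 2

**Lemma EC.3.** *If the support is connected, then for almost every $p$,*

$$\langle z_a,S\rangle\ne0\quad\text{for all }a\text{ and all }S\in\mathbb L\setminus\{0\}. \tag{EC.9}$$

*Proof.* Fix $S\ne0$. Each score is a homogeneous rational function of $p\in(0,\infty)^K$. Let $\mathcal Z$ be the set of types whose score vanishes identically. It is not the set of all types, because the $z_a$ span $\mathbb R^d$. We have

$$\frac{\partial}{\partial p_b}\langle z_a,S\rangle=-\langle z_a,z_b\rangle\langle z_b,S\rangle.$$

So $\langle z_a,z_b\rangle\equiv0$ whenever $a\in\mathcal Z$ and $b\notin\mathcal Z$. If $\mathcal Z$ were nonempty, it would divide the types into groups with orthogonal spans, contrary to connectedness. Each score therefore vanishes only on a null set. Take the countable union over $a$ and $S$. ∎

Fix a $p$ satisfying (EC.9), so that ties occur only at zero. Consider the symmetric chain $\omega=0$ with $\eta\in(0,1)$. It has $b_0=0$, and its function $\psi=\psi_\eta$ is odd. Lemma EC.2 reduces to

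$$b_\omega=\eta\,\pi_\omega(0)\sum_ap_a\omega_ah_a(\eta),\qquad h_a(\eta)=g_a+\psi_\eta(z_a). \tag{EC.10}$$

We must show that the vector $h(\eta)$ is nonzero. The main step is a bound that stays uniform as the greedy steps become rare.

**Lemma EC.4.** *There is a constant $C$ such that $|\psi_\eta(S)|\le C(\|S\|+\eta\|S\|^2)$ for all $S\in\mathbb L$ and all $\eta\in(0,\frac12]$.*

*Proof.* We couple copies $S_t$ and $S_t'$ started at $S$ and $-S$. Let $\rho_t$ be the least number of vectors $\pm z_a$ that sum to $(S_t-S_t')/2\in\mathbb L$. Word length on a lattice is comparable to any norm, so $\rho_t\le C\|S_t-S_t'\|$.

The copies see the same type and make the same choice between a greedy and a fair step. While $\rho_t>0$, choose, before the next arrival, a type $a^*$ that occurs in a shortest representation. On a fair step, the copies use opposite signs if type $a^*$ arrives and equal signs otherwise. From the time $\zeta^*$ at which they meet, they move together.

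A fair step of type $a^*$ lowers $\rho$ by one with probability $1/2$, and otherwise raises it by at most one. Other fair steps leave $\rho$ unchanged. A greedy step raises it by at most one.

Let $H=8/\min_ap_a$. When $\rho_t>0$,

$$\mathbb E\big[e^{-H\eta(\rho_{t+1}-\rho_t)}\mid\text{past}\big]\ge1+(1-\eta)p_{a^*}\big(\cosh(H\eta)-1\big)-H\eta^2\ge1+\eta^2.$$

Thus $\phi(\rho)=(1-e^{-H\eta\rho})/\eta^2$ has drift at most $-e^{-H\eta\rho_t}$ before the copies meet.

By (EC.2), $\|S_t\|^2+\|S_t'\|^2$ has drift at most $2d-c_1\eta\rho_t$, where $c_1>0$ does not depend on $\eta$. Put $C_1=(2d+1)e^{H(2d+1)/c_1}$. Then

$$2d-c_1y-C_1e^{-Hy}\le-1\quad\text{for all }y\ge0.$$

The nonnegative process $\|S_t\|^2+\|S_t'\|^2+C_1\phi(\rho_t)$ therefore has drift at most $-1$ until $\zeta^*$. Optional stopping gives

$$\mathbb E\zeta^*\le2\|S\|^2+C_1H\rho_0/\eta.$$

In either copy, the conditional mean of $s\,g(X)$ is at most $\eta\max_a|g_a|$ in absolute value. By (EC.4) and oddness,

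$$2|\psi_\eta(S)|=|\psi_\eta(S)-\psi_\eta(-S)|\le2\eta\max_a|g_a|\,\mathbb E\zeta^*.$$

The last two displays prove the lemma. ∎

**Proof of Theorem 2.** *Small $\eta$.* Suppose $h(\eta_j)=0$ along a sequence $\eta_j\to0$. By Lemma EC.4, a subsequence of $\psi_{\eta_j}$ converges pointwise to a function $\psi_0$ with $|\psi_0(S)|\le C\|S\|$. Passing to the limit in (EC.3) gives

$$\psi_0(S)=\tfrac12\sum_ap_a\big[\psi_0(S+z_a)+\psi_0(S-z_a)\big].$$

The Fourier transform of $\psi_0$ is a distribution on the torus dual to $\mathbb L$. It is annihilated by $1-\sum_ap_a\cos(y^\top z_a)$. This function vanishes only at the identity, because the $z_a$ generate $\mathbb L$. The transform is thus supported at the identity, and $\psi_0$ is a polynomial.

The growth bound forces $\psi_0$ to be linear. Then $g_a=-\psi_0(z_a)$ is affine in $x_a$, a contradiction. Hence $h(\eta)\ne0$ for all small $\eta$.

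*Other values of $\eta$.* Write $\psi_\eta(z_a)$ as a sum over paths from $z_a$ to their first visit to zero. By (EC.9), each path probability is a product of factors $p_b(1\pm\eta)/2$.

Fix $\eta_0\in(0,1)$ and $\delta>0$. For complex $\eta$ near $\eta_0$, each factor has modulus at most $1+\delta$ times its value at $\eta_0$. The series is then dominated by $\max_a|g_a|\,\mathbb E[\zeta(1+\delta)^\zeta]$, computed at $\eta_0$. This is finite for small $\delta$.

So $h$ is analytic on $(0,1)$, and its zeros can accumulate only at $\eta=1$. Let $\mathcal E=\{\epsilon\in(0,1):h(1-\epsilon)=0\}$.

*Choice of origin.* Fix $\epsilon\in(0,1)\setminus\mathcal E$ and a type $a$ with $h_a\ne0$. Define

$$F(y)=\sum_bp_bh_b\operatorname{sgn}\langle z_b,y\rangle.$$

The hyperplanes $\langle z_b,y\rangle=0$ are distinct, because the $z_b$ are distinct and have first coordinate one. Cross the hyperplane of type $a$ at a point that lies on no other. Then $F$ changes by $\pm2p_ah_a$, so $F$ is nonzero on an open cone that avoids all the hyperplanes.

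Since $F$ is odd, we may assume that this cone contains vectors with positive first coordinate. It then contains $z(o)$ for a nonempty open set of origins $o$. For these origins, (EC.10) and Lemma EC.1 give a nonzero bias. ∎

### EC.3.3. Proof of Proposition 3

Now $\tau=(\mu_{2,0}-\mu_{1,0})/2$ is independent of $\beta$ under the prior. Hence $\Lambda_0=0$, and Propositions 1 and 2 hold with $\Lambda_t=S_t$.

The matrix $A_t$ does not depend on the allocations, and rule (3) is odd in $S_t$. At any visit to zero, reversing all future signs therefore preserves their conditional joint law with the future covariates.

Fix $L$. Sum $s_tg(X_t)$ over the first $2L$ steps of each excursion from zero, or over the whole excursion if it is shorter. These sums are bounded martingale differences, so they contribute $o(t)$ to the sum in (4). It remains to bound the density of the other steps.

Divide time into blocks of length $L$, and call a block *bad* if it contains no visit to zero. A step more than $2L$ into an excursion lies in a block whose predecessor is bad.

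Fix $R$. Because $\epsilon>0$, there are $k$ and $q>0$ such that, from any state with $\|S\|\le R$, zero is reached within $k$ steps with conditional probability at least $q$. Each bad block is of one of two kinds.

- More than half of its states have norm above $R$. By Proposition 2, such blocks have upper density at most $C/R^2$.
- It contains at least $\lfloor L/(2k)\rfloor-1$ nonoverlapping failed attempts to reach zero. Given the preceding blocks, this has probability at most $(1-q)^{\lfloor L/(2k)\rfloor-1}$. By the martingale strong law, the same number bounds the upper density of such blocks.

Let $L\to\infty$ and then $R\to\infty$. The sum in (4) is $o(t)$ almost surely. ∎

## EC.4. Proofs of Results in Section 5

**Proof of Theorem 3.** Recode the severity levels as $x=-1,0,1$, which does not change the scores. Then $o=-1$, $M=\operatorname{diag}(1,\frac12)$ and $\lambda=(1,-2,1)$.

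At $S=(i,j)$, the score of level $x$ is the integer $i+2jx$. Also $\langle z(x),z(o)\rangle=1-2x$, so the tie rule is $\omega=(+1,+1,-1)$. Since $3\kappa<1$, the exact form of Lemma EC.1 applies.

For $\epsilon=0$, the chain started at zero stays in eleven states. We group them into the classes below. All states in a class have the same transition probabilities between classes.

| Class | States | Next class | $448\,\pi_\omega$ |
|---|---|---|---|
| $O$ | $(0,0)$ | $\frac12F^+,\ \frac14G^+,\ \frac14G^-$ | 84 |
| $V$ | $(0,\pm1)$ | $\frac12G^+,\ \frac14F^+,\ \frac14F^-$ | 112 |
| $F^+$ | $(1,0)$ | $\frac12O,\ \frac12V$ | 81 |
| $F^-$ | $(-1,0)$ | $\frac12O,\ \frac12V$ | 31 |
| $G^+$ | $(1,\pm1)$ | $\frac12V,\ \frac14O,\ \frac14H^+$ | 88 |
| $G^-$ | $(-1,\pm1)$ | $\frac12V,\ \frac14O,\ \frac14H^-$ | 24 |
| $H^+$ | $(2,0)$ | $\frac12F^+,\ \frac12G^+$ | 22 |
| $H^-$ | $(-2,0)$ | $\frac12F^-,\ \frac12G^-$ | 6 |

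The last column sums to 448 and satisfies the balance equations.

A medium-severity patient receives treatment 2 exactly when $i\le0$. This has stationary probability

$$\frac{84+112+31+24+6}{448}=\frac{257}{448}.$$

So $\mathbb E[s\mathbf 1\{X=0\}]=33/448$. The vector of these means over the three levels is proportional to $\lambda$. Each other level therefore has mean $-33/896$, which corresponds to the fraction $191/448$. The affine part of $g$ contributes nothing, so the bias is $2b_\omega=33\gamma/224$.

For general $\epsilon<1$, the reflection $x\mapsto-x$ shows that the low and high levels have the same number $v_r$ in Theorem 1. Their sum is negative, so both are negative. The bias is $-4v_r\gamma$, a positive multiple of $\gamma$. ∎

**Proof of Proposition 4.** Here $K=m+2$ and every $\lambda_a=\pm1$. Normalize so that $\lambda_r=1$. Since $p$ is rational, the nonzero scores are bounded away from zero. For small $\kappa$, the exact form of Lemma EC.1 applies with $g$ equal to the indicator of type $r$. It therefore suffices to study the stationary chain.

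Use the coordinates of Appendix EC.3.1, in which raising $N_r$ means giving treatment 2 to type $r$. When all coordinates of $N$ are equal, type $r$ moves up and every other type moves down. At all other times the coordinates take two adjacent values, and the arriving type switches from one value to the other.

The parity vector of $N$ is a random walk on $\{0,1\}^K$ with uniform stationary law. So all coordinates are equal with probability $2^{1-K}$.

The only other states in which type $r$ receives treatment 2 are those where $N_r$ is at the lower of two values. This requires that the coordinates have not all been equal since the last type-$r$ arrival. After such an arrival, wait until the other $K-1$ parities match that of $N_r$, or until type $r$ arrives again. The mean wait is bounded uniformly over $q\le1/2$. Type $r$ arrives at rate $q$, so these states have stationary probability $O(q)$. The limiting fraction is thus $2^{1-K}+O(q)$. ∎
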